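# Estimating the Learnability of Linear Classifiers Beyond Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a linear classifier in $d$ dimensions takes order $d$ labels. Estimating how well the best one performs can take only order $\sqrt d$, but the known methods rely on Gaussian or rotation-invariant covariates. In this work, we show that no such symmetry is needed. We present the Symbolic-Descent algorithm, which applies to every known sub-Gaussian covariate distribution. In the logistic model with bounded signal, it estimates the Bayes error to within $\epsilon$ from $\tilde O(\sqrt d/\epsilon^2)$ labels, which is optimal up to logarithmic factors. With no model for the labels, it estimates the optimal logistic loss over a ball of radius $B$ from $\mathrm{poly}(B/\epsilon)\sqrt d\log d$ labels. As a consequence, halfspaces can be tested from $\mathrm{poly}(1/\epsilon)\,\tilde O(\sqrt d)$ random examples under every known isotropic log-concave distribution.

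## 1 Introduction

Learnability estimation is the problem of deciding, from labeled examples, how well the best model in a class predicts. The learner returns a number and does not have to return a model. For linear regression with known covariance, the optimal squared loss can be estimated from order $\sqrt d$ examples (Dicker, 2014). Kong and Valiant (2018) show that this needs only moment conditions on the data.

Classification is less well understood. Kong and Valiant (2018) estimate the error of the best linear classifier from $O(\sqrt d/\epsilon^2)$ examples, assuming logistic labels and Gaussian covariates with known covariance. Chen et al. (2024) develop moment estimators for generalized linear models, for Gaussian designs and for designs where a Gaussian approximation holds. The related problem of testing halfspaces has similar restrictions. Matulef et al. (2010) use membership queries under the Gaussian distribution and on the hypercube. Testers using $\tilde O(\sqrt d)$ random examples are known for Gaussian (Balcan et al., 2012) and rotation-invariant distributions (Harms, 2019). Distribution-free testing needs nearly $d$ examples (Blais et al., 2021).

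In this paper, we ask whether the $\sqrt d$ rate for classification holds for general sub-Gaussian or log-concave covariates. As far as we know, the best previous bound in this generality is the order $d$ cost of fitting the classifier. The closest non-Gaussian result is by Lee et al. (2023), who extend the work of Kong et al. (2020) on the optimal value of a linear contextual bandit. Their bound is $\sqrt d$ times an exponential in $1/\epsilon$. It uses the fact that each example in a linear model gives an unbiased estimate of the parameter. In classification, the parameter is instead the solution of $d$ nonlinear equations.

Our contributions are as follows: 1. We develop an algorithm that runs gradient descent on these equations without learning any of its iterates. 2. We determine the sample complexity of estimating the Bayes error and the optimal logistic loss, up to logarithmic factors. 3. We give a guarantee for arbitrary labels and a family of convex losses. 4. We obtain a tolerant halfspace tester for log-concave distributions.

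Section 2 motivates the problem and Section 3 formalizes it. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 gives extensions and lower bounds. Proofs are in the appendix.

## 2 Motivation

Consider a hospital with many patient records, each containing $d$ measurements, and an outcome that is expensive to ascertain. Before paying for enough labels to train a classifier, the hospital would like to know whether an accurate classifier exists. The records describe the covariate distribution well, but that distribution is far from Gaussian. Some measurements are binary, others are bounded, and they depend on one another.

A pilot study with about $\sqrt d$ labels is too small to fit a classifier and validate it. We show that it is large enough to predict the result of the full study.

## 3 Formal Setting

The learner observes i.i.d. examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$. The distribution $\mu$ of $x$ is known; Section 6.1 replaces this knowledge by unlabeled data. We normalize so that $\mathbb E[xx^T]\preceq I$. The letters $c,C$ denote positive absolute constants.

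For a convex, 1-Lipschitz function $\Phi$, consider the loss $\Phi(z)-yz$ of a prediction $z$. The risk of $\theta\in\mathbb R^d$ is
$$L(\theta)=\mathbb E\,\Phi(\langle\theta,x\rangle)-\langle\chi,\theta\rangle,\qquad \chi:=\mathbb E[yx].$$
The labels enter only through the Chow vector $\chi$ (Chow, 1961), a factorization studied by Patrini et al. (2016). The vectors $Z_i:=y_ix_i$ have mean $\chi$ and second moment at most $I$. In particular, $\|\chi\|\le1$.

The choice $\Phi(z)=\log(2\cosh z)$ gives the logistic loss $\log(1+e^{-2yz})$. We say that the *logistic model* holds if $\mathbb E[y\mid x]=\tanh\langle\theta^*,x\rangle$. In that case $\theta^*$ minimizes the logistic risk, and the best classifier is linear.

### 3.1 Problem Statement

We wish to estimate
$$\mathrm{OPT}_B:=\min_{\|\theta\|\le B}L(\theta)$$
for a given $B\geq1$ and, under the logistic model, the Bayes error
$$\mathrm{err}^*:=\tfrac12\,\mathbb E\big[1-|\tanh\langle\theta^*,x\rangle|\big].$$
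An *$\epsilon$-estimate*, for $\epsilon\in(0,1)$, has additive error at most $\epsilon$ with probability at least $2/3$. Taking a median of repetitions raises this probability as usual.

## 4 Algorithm

### 4.1 Estimating Polynomials of the Chow Vector

With $n\ll d$ examples we cannot estimate $\chi$, but we can estimate some polynomials of it. Let $P$ be a polynomial map on $\mathbb R^d$ of degree at most $n$. Its U-statistic $U[P]$ is obtained by replacing each power $u^{\otimes j}$ in $P(u)$ by the average of $Z_{i_1}\otimes\cdots\otimes Z_{i_j}$ over distinct indices.

For the analysis, we always expand around the unknown $\chi$:
$$P(\chi+v)=\sum_{j\ge0}P_j\,v^{\otimes j}.$$
Here $P_j$ is a matrix with $d^j$ columns whose rows are symmetric tensors.

**Lemma 4.1** (Decomposition of Hoeffding, 1948). *Let $W_j$ be the average of $(Z_{i_1}-\chi)\otimes\cdots\otimes(Z_{i_j}-\chi)$ over distinct indices, with $W_0=1$. Then $U[P]=\sum_jP_jW_j$. For $1\le j\le n$ and any matrix $A$ with $d^j$ columns,*
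$$\mathbb E\|AW_j\|^2\le (j/n)^j\|A\|_F^2.$$

### 4.2 Symbolic-Descent Algorithm

The algorithm replaces $\Phi$ by a polynomial $p$ and adds a ridge penalty $\lambda\|\theta\|^2/2$. Each iterate is a polynomial map $Q^t:\mathbb R^d\to\mathbb R^d$ in a variable $u$ that stands for $\chi$. All expectations below are over the known $\mu$.

> **Algorithm 1: Symbolic-Descent**
>
> **Input:** polynomial $p$, penalty $\lambda$, step size $1/M$, number of steps $T$, degree $s$, batch sizes $n_0,n$.
>
> *// Phase I: Descent //*
>
> Set $Q^0\equiv0$. For $t=0,\dots,T-1$:
>
> 1. Take a gradient step:
> $$P(u)=Q^t(u)-\tfrac1M\Big(\mathbb E\big[p'(\langle Q^t(u),x\rangle)\,x\big]+\lambda Q^t(u)-u\Big).$$
> 2. Reduce the degree, using $n_0$ fresh examples:
> $$Q^{t+1}(u)=U\Big[w\mapsto\sum_{k=0}^s\tfrac1{k!}\nabla^kP(w)\,(u-w)^{\otimes k}\Big].$$
>
> *// Phase II: Readout //*
>
> Set $Q=Q^T$ and
> $$S(u)=\mathbb E\,p(\langle Q(u),x\rangle)+\tfrac\lambda2\|Q(u)\|^2-\langle u,Q(u)\rangle.$$
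> Return $U[S]$, computed on $n$ fresh examples.

Without step 2, the degree would be exponential in $T$, and so would our sample bound. Step 2 replaces $P$ by an unbiased estimate of its Taylor polynomial at $\chi$. The error involves only terms of $P$ of order above $s$, and these turn out to be negligible.

Several ingredients have precedents. Estimating a nonsmooth functional through a smooth approximation goes back to Lepski et al. (1999) and Cai and Low (2011). The cancellation in step 2 is of the kind used in higher-order influence functions (Robins et al., 2008). Reducing degree after each nonlinear operation is familiar from secure computation (Ben-Or et al., 1988).

### 4.3 Comparison with the Gaussian Estimator

For standard Gaussian covariates, $\mathrm{err}^*$ is a function of $\|\chi\|$, and Kong and Valiant (2018) estimate this norm. Now let $x$ be uniform on $\{-1,1\}^d$.

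- **Case 1:** $\theta^*=ae_1$ with $\tanh a=\sqrt{2/\pi}$. Then $\|\chi\|=\sqrt{2/\pi}$ and $\mathrm{err}^*\approx0.10$.
- **Case 2:** $\theta^*=a(1,\dots,1)/\sqrt d$. As $d\to\infty$ and then $a\to\infty$, we have $\|\chi\|\to\sqrt{2/\pi}$ and $\mathrm{err}^*\to0$.

Hence the norm does not determine the answer, even for a product distribution. The answer depends on the direction of $\chi$, which cannot in general be learned from $o(d)$ examples.

## 5 Learning Theoretic Analysis

We first define a seminorm on polynomial maps and show that both steps of Phase I control it. We then deduce that $Q(\chi)$ is close to the minimizer and that the readout has small variance.

Say that $f:\mathbb R\to\mathbb R$ has *bandwidth* $\omega\ge1$ if $|f^{(r)}|\le2\omega^{r-1}$ for all $r\ge1$. We will approximate $\Phi$ by such an $f$, and take $p$ to be a Taylor polynomial of $f$. Put
$$F(\theta)=\mathbb E f(\langle\theta,x\rangle)+\tfrac\lambda2\|\theta\|^2-\langle\chi,\theta\rangle.$$
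The lemmas use two assumptions. The second will be verified in the proof of each theorem.

**A I.** For a known $\kappa\ge1$, we have $\|\langle v,x\rangle\|_{L^k}\le\kappa\sqrt k\,\|v\|$ for all $v$ and all $k\ge2$.

**A II.** The function $f$ has bandwidth $\omega$. There are known numbers $0<m\le1\le M$, $R\ge3$ and $0<\eta\le1$, with $0\le\lambda\le M$, such that $mI\preceq\nabla^2F\preceq MI$ on the ball of radius $R$. Some $\theta^\circ$ satisfies $\|\theta^\circ\|\le R/3$ and $\|\nabla F(\theta^\circ)\|\le m\eta/4$.

Let $\|A\|_{S_4}=\|AA^T\|_F^{1/2}$ be the Schatten 4-norm. For a polynomial map $P$, define
$$|P|_\rho:=\sum_{j\ge1}\rho^j\,\|P_j\|_{S_4}.$$
By Lemma 4.1, a scalar polynomial $S$ of degree at most $k\le n$ satisfies
$$\|U[S]-S(\chi)\|_{L^2}\le|S|_{\sqrt{k/n}}.\tag{1}$$
The identity map has seminorm $\rho d^{1/4}$. At $\rho\approx n^{-1/2}$, this is small once $n\gg\sqrt d$. The next lemma shows that nonlinear operations bring in no further power of $d$.

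**Lemma 5.1** (Composition). *Assume A I. Let $Q:\mathbb R^d\to\mathbb R^d$ be a polynomial map, $\Delta=Q-Q(\chi)$, $a\in L^4(\mu)$ and $r\ge1$. Each of the maps*
$$u\mapsto\tfrac1{r!}\mathbb E\big[a(x)\langle\Delta(u),x\rangle^r\,x\big],\qquad u\mapsto\tfrac1{r!}\mathbb E\big[a(x)\langle\Delta(u),x\rangle^r\big]$$
*has seminorm $|\cdot|_\rho$ at most $\|a\|_{L^4}\big(6\kappa|Q|_\rho/\sqrt r\big)^r$.*

**Lemma 5.2** (Degree reduction). *Let $P:\mathbb R^d\to\mathbb R^d$ have degree at most $k\le n_0$, and put $\nu=\sqrt{k/n_0}$. Write the output of step 2 as $\sum_{j\le s}P_j(u-\chi)^{\otimes j}+G(u)$. If $\rho'\ge\rho+2\nu$, then*
$$\mathbb E\big[\|G(\chi)\|+|G|_\rho\big]\le d^{1/4}\Big(\frac{\rho+2\nu}{\rho'}\Big)^s|P|_{\rho'}.$$

From now on, $\Lambda$ denotes a quantity of the form
$$C\big(\kappa\omega RMm^{-1}\log(e/\eta)\big)^C\log(ed),$$
where $C$ may change between occurrences.

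**Lemma 5.3** (Descent). *Assume A I and A II. For suitable parameters with $s\le\Lambda$, Phase I uses at most $\Lambda\sqrt d$ examples. With probability at least $0.99$,*
$$\|Q(\chi)-\theta^\circ\|\le\eta\quad\text{and}\quad |Q|_\rho\le\frac{16\rho d^{1/4}}m\ \text{ for all }\rho\le\rho_*:=\frac{m^2}{16\cdot10^4\,\kappa^2\omega^2d^{1/4}}.$$

Thus the learner holds a low-degree map that sends $\chi$ close to $\theta^\circ$, although it knows neither vector.

**Lemma 5.4** (Readout). *Condition on any outcome of Phase I in the event of Lemma 5.3.*

*(a) If $n\ge\Lambda\sqrt d$, then*
$$\|U[S]-F(\theta^\circ)\|_{L^2}\le \frac R{\sqrt n}+\frac{\Lambda\sqrt d}n+3M\eta.$$

*(b) For any 1-Lipschitz $\Psi$, a U-statistic on $\Lambda\sqrt d/\epsilon^2$ fresh examples estimates $\mathbb E\Psi(\langle\theta^\circ,x\rangle)$ with root mean square error at most $\epsilon+\eta$.*

We now state the main results.

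**Theorem 5.5.** *Assume A I and $\mathbb E[xx^T]=I$. Suppose that the logistic risk has a minimizer $\theta^*$ with $\|\theta^*\|\le B$. There is a constant $C_{\kappa,B}$ such that the following hold with $\Gamma=C_{\kappa,B}\log^C(e/\epsilon)\log(ed)$.*

*(a) With no further assumption on the labels, $\Gamma\sqrt d/\epsilon+CB^2/\epsilon^2$ examples give an $\epsilon$-estimate of $L(\theta^*)$.*

*(b) Under the logistic model, $\Gamma\sqrt d/\epsilon^2$ examples give an $\epsilon$-estimate of $\mathrm{err}^*$.*

Part (b) attains the Gaussian rate of Kong and Valiant (2018), up to $\Gamma$, for every sub-Gaussian distribution. It needs neither independent coordinates nor a delocalized $\theta^*$. Proposition 6.3 shows that both parts are tight up to $\Gamma$.

The constant $C_{\kappa,B}$ reflects the curvature of the logistic loss and is exponential in $B$. The next theorem has polynomial dependence on all parameters, at the cost of a larger power of $1/\epsilon$.

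**Theorem 5.6.** *Assume A I. For every convex, 1-Lipschitz $\Phi$ and every distribution of the labels,*
$$C(\kappa B/\epsilon)^C\sqrt d\,\log(ed)$$
*examples give an $\epsilon$-estimate of $\mathrm{OPT}_B$. Under the logistic model with $\|\theta^*\|\le B$, the same number gives an $\epsilon$-estimate of $\mathrm{err}^*$.*

## 6 Further Results and Discussion

### 6.1 Log-Concave and Unknown Distributions

**Corollary 6.1.** *(a) Let $\mu$ be isotropic and log-concave, possibly with a constant coordinate $1$ appended. Then $C(B\log(ed)/\epsilon)^C\sqrt d$ examples give an $\epsilon$-estimate of $\mathrm{OPT}_B$.*

*(b) For estimating $\mathrm{OPT}_B$, here and in Theorem 5.6, knowledge of $\mu$ can be replaced by $CB^2d/\epsilon^2$ unlabeled examples.*

### 6.2 Testing Halfspaces

Let $\mathrm{opt}$ be the infimum of the classification error over all affine halfspaces.

**Theorem 6.2.** *Let $\mu$ be isotropic and log-concave, and let the labels be arbitrary. From $C(\log(ed)/\epsilon)^C\sqrt d$ random examples, one can distinguish*
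$$\mathrm{opt}\le\frac{c\,\epsilon^2}{\log(e/\epsilon)}\qquad\text{from}\qquad\mathrm{opt}\ge\epsilon$$
*with probability at least $2/3$. The tester needs either $\mu$ or $Cd/\epsilon^4$ unlabeled examples.*

The power of $d$ is optimal. Balcan et al. (2012) show that $\tilde\Omega(\sqrt d)$ random examples are needed already for the Gaussian distribution.

### 6.3 Lower Bounds

We include the following standard bounds to show what cannot be improved.

**Proposition 6.3.** *Let $\mu=N(0,I)$ and $\epsilon\le c$. Under the logistic model with $\|\theta^*\|\le1$, an $\epsilon$-estimate of $L(\theta^*)$ needs $c(\sqrt d/\epsilon+1/\epsilon^2)$ examples, and one of $\mathrm{err}^*$ needs $c\sqrt d/\epsilon^2$. For arbitrary labels, a $0.1$-estimate of $\mathrm{opt}$ needs $cd$ examples.*

The last bound explains why our additive estimate of classification error assumes a label model.

## 7 Conclusion

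We have shown that the learnability of linear classifiers can be estimated from about $\sqrt d$ labels for all sub-Gaussian covariates, and that halfspaces can be tested at this rate for all isotropic log-concave covariates. The results concern sample complexity. Given the moments of $\mu$, and with the other parameters fixed, a direct implementation takes time quasi-polynomial in $d$. We do not know whether polynomial time is possible, and we have not optimized the exponents in Theorems 5.6 and 6.2.

## A Remarks

- We use the following standard facts, where $A$ has $d$ rows:
$$\|A\|_{op}\le\|A\|_{S_4}\le\|A\|_F\le d^{1/4}\|A\|_{S_4},\qquad\|A^TA'\|_F\le\|A\|_{S_4}\|A'\|_{S_4}.$$
- Multiplying by a matrix $H$ on either side scales $\|\cdot\|_{S_4}$ by at most $\|H\|_{op}$. Symmetrizing a coefficient is right multiplication by an orthogonal projection. We may therefore bound $|P|_\rho$ using unsymmetrized coefficients.
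- Lemmas 5.1–5.4 use the data only through i.i.d. vectors $Z_i$ with mean $\chi$ and second moment at most $I$. They remain valid if the expectations in $F$ and in Algorithm 1 are taken under another distribution, provided it satisfies A I and $\mathbb E[xx^T]\preceq I$.

## B U-Statistics and Polynomial Approximation

### B.1 Proof of Lemma 4.1

Both $U[P]$ and $\sum_jP_jW_j$ are symmetric in $Z_1,\dots,Z_n$ and affine in each $Z_i$. Both equal $P(u)$ when every $Z_i$ equals $u$. By polarization, they coincide.

Next, $AW_j$ is an average of $\binom nj$ terms, one for each set of $j$ indices. The terms are uncorrelated, because the factors $Z_i-\chi$ are independent and centered. Each has mean square at most $\|A\|_F^2$, because $\mathrm{Cov}(Z_i)\preceq I$. Finally, $\binom nj\ge(n/j)^j$. ∎

### B.2 Approximation Lemmas

**Lemma B.1.** *Let $\Psi$ be 1-Lipschitz and $\omega\ge1$. There is a 1-Lipschitz $f$ of bandwidth $\omega$ with $|f-\Psi|\le C/\omega$. If $\Psi$ is convex, so is $f$.*

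*Proof.* Let $J$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Convolve $\Psi$ with $\omega J(\omega\,\cdot)$. This preserves convexity and the Lipschitz constant, and changes $\Psi$ by at most $C/\omega$. The derivative of the result is bounded by $1$ and has spectrum in $[-\omega,\omega]$. Bernstein's inequality gives $|f^{(r)}|\le\omega^{r-1}$. ∎

**Lemma B.2.** *Assume A I, and let $z=\langle\theta,x\rangle$ with $\|\theta\|\le R$, where $R\geq 1$. Let $f$ have bandwidth $\omega$, and let $p$ be its Taylor polynomial at $0$ of degree $D\ge256\kappa^2\omega^2R^2$. Then*
$$\|(p-f)^{(r)}(z)\|_{L^4}\le2\omega^{r-1}2^{-D/2}\quad(0\le r\le D/2),$$
$$\|p^{(r)}(z)\|_{L^4}\le4(2\omega)^{r-1}\quad(r\ge1).$$

*Proof.* For $r\le D$, put $k=D+1-r$. Taylor's theorem gives $|(p-f)^{(r)}(z)|\le2\omega^{r-1}(\omega|z|)^k/k!$. By A I and $k!\ge(k/e)^k$,
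$$\|(p-f)^{(r)}(z)\|_{L^4}\le2\omega^{r-1}\big(2e\kappa\omega R/\sqrt k\big)^k.$$
If $r\le D/2$, the base of the last power is at most $1/2$, and both claims follow.

For any $k\ge1$, that power is at most $\exp(2e\kappa^2\omega^2R^2)$. If $D/2<r\le D$, this is at most $e^{r/20}\le2^r-1$, and adding $|f^{(r)}|\le2\omega^{r-1}$ gives the second claim. For $r>D$, we have $p^{(r)}=0$. ∎

## C Composition and Degree Reduction

### C.1 Proof of Lemma 5.1

Let $x'$ be an independent copy of $x$. For any $d\times d$ matrix $H$ and $k\ge2$,
$$\|x^THx'\|_{L^k}\le\kappa\sqrt k\,\big\|\,\|Hx'\|\,\big\|_{L^k}\le\kappa^2k\,\|H\|_F.\tag{2}$$
The first step is A I, conditionally on $x'$. The second is Minkowski's inequality in $L^{k/2}$, followed by A I for each row of $H$.

We also have $\mathbb E(x^THx')^2\le\|H\|_F^2$. By duality and Cauchy–Schwarz, every square-integrable $K$ therefore satisfies
$$\big\|\mathbb E[K(x,x')\,xx'^T]\big\|_F\le\|K\|_{L^2}.\tag{3}$$

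Let $A_1,\dots,A_r$ be matrices with $d$ rows. Define
$$\psi(x)=a(x)\,(A_1^Tx)\otimes\cdots\otimes(A_r^Tx),$$
$$K(x,x')=\langle\psi(x),\psi(x')\rangle=a(x)a(x')\prod_{i=1}^rx^TA_iA_i^Tx'.$$
Apply Hölder's inequality with exponents $4,4r,\dots,4r$, and then (2). This gives
$$\|K\|_{L^2}\le\|a\|_{L^4}^2\,(4\kappa^2r)^r\prod_i\|A_i\|_{S_4}^2.$$

The matrix $N=\mathbb E[x\psi(x)^T]$ satisfies $NN^T=\mathbb E[K\,xx'^T]$, so (3) gives $\|N\|_{S_4}^2\le\|K\|_{L^2}$. Also $\|\mathbb E\psi\|^2=\mathbb EK\le\|K\|_{L^2}$. Hence
$$\max\{\|N\|_{S_4},\|\mathbb E\psi\|\}\le\|a\|_{L^4}(2\kappa\sqrt r)^r\prod_i\|A_i\|_{S_4}.\tag{4}$$

Now substitute $\Delta(\chi+v)=\sum_{j\ge1}Q_jv^{\otimes j}$ into either map in the lemma. Each tuple $(j_1,\dots,j_r)$ contributes a term of order $j_1+\dots+j_r$. Its coefficient is $N/r!$ or $\mathbb E\psi^T/r!$, with $A_i=Q_{j_i}$. Summing (4) with weights $\rho^{j_1+\dots+j_r}$ bounds the seminorm by
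$$\|a\|_{L^4}\,(2\kappa\sqrt r\,|Q|_\rho)^r/r!.$$
The claim follows from $r!\ge(r/e)^r$ and $2e<6$. ∎

### C.2 Proof of Lemma 5.2

Write $u=\chi+v$ and $w=\chi+h$. The term of order $j$ in $P$ contributes
$$\sum_{i=0}^{\min(s,j)}\binom ji P_j\big((v-h)^{\otimes i}\otimes h^{\otimes(j-i)}\big)$$
to the Taylor polynomial in step 2. If $j\le s$, the binomial theorem shows that this equals $P_jv^{\otimes j}$, with no dependence on $h$. If $j>s$, it equals $\sum_{l\le s}c_{j,l}P_j(v^{\otimes l}\otimes h^{\otimes(j-l)})$, where
$$c_{j,l}=\binom jl\sum_{i=0}^{s-l}(-1)^i\binom{j-l}i,\qquad|c_{j,l}|\le\binom jl2^{j-l}.$$
By Lemma 4.1, $U$ replaces $h^{\otimes(j-l)}$ by $W_{j-l}$. Thus
$$G_l=\sum_{j>s}c_{j,l}\,P_j(\,\cdot\otimes W_{j-l}),\qquad0\le l\le s.$$

Reshape $P_j$ to have $d^{j-l}$ columns. Lemma 4.1 then gives $\mathbb E\|P_j(\,\cdot\otimes W_{j-l})\|_F\le\nu^{j-l}\|P_j\|_F$. Therefore
$$\mathbb E\sum_{l=0}^s\rho^l\|G_l\|_F\le\sum_{j>s}(\rho+2\nu)^j\|P_j\|_F\le d^{1/4}\Big(\frac{\rho+2\nu}{\rho'}\Big)^s|P|_{\rho'}.$$
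The sum on the left is at least $\|G(\chi)\|+|G|_\rho$. ∎

## D Analysis of Symbolic-Descent

### D.1 Proof of Lemma 5.3

**Parameters.** Set
$$\gamma=\frac mM,\quad q=\frac m{10^4\kappa^2\omega^2},\quad\zeta=\frac{m\eta}{8\kappa^2},\quad\tau=\frac\gamma4\min(q,\eta),\quad\rho_0=\frac{mq}{8d^{1/4}}=2\rho_*.$$
Let $p$ be the Taylor polynomial of $f$ of degree
$$D=\big\lceil256\kappa^2\omega^2R^2+2\log_2(2\omega/\zeta)\big\rceil.$$
Finally, set
$$T=\Big\lceil\frac1\gamma\log\frac{2R}\eta\Big\rceil,\quad s=\Big\lceil4T\log\frac{100Td^{1/4}}\tau\Big\rceil,\quad n_0=\Big\lceil\frac{64T^2Ds}{\rho_0^2}\Big\rceil.$$
Then $s\le\Lambda$ and $Tn_0\le\Lambda\sqrt d$.

Let $F_p$ be $F$ with $p$ in place of $f$. On the ball of radius $R$, Lemma B.2 and Cauchy–Schwarz give
$$|F_p-F|\le\zeta,\qquad\|\nabla F_p-\nabla F\|\le\zeta,\qquad\|\nabla^2F_p-\nabla^2F\|_{op}\le4\kappa^2\zeta\le m/2.\tag{5}$$

Write $\theta_t=Q^t(\chi)$ and $\rho_t=\rho_0(1-t/(2T))$. We prove by induction that
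$$|Q^t|_{\rho_t}\le q,\qquad\|\theta_t-\theta^\circ\|\le(1-\gamma)^tR/3+3\eta/4,\tag{6}$$
with failure probability at most $1/(100T)$ per step. This holds for $t=0$. Suppose it holds for $t$. In particular, $\|\theta_t\|\le R$.

**Gradient step.** Put $\Delta=Q^t-\theta_t$. Expanding $p'$ around $\langle\theta_t,x\rangle$ gives
$$P(u)-P(\chi)=\Big(I-\frac{\nabla^2F_p(\theta_t)}M\Big)\Delta(u)+\frac{u-\chi}M-\frac1M\sum_{r\ge2}\frac1{r!}\mathbb E\big[p^{(r+1)}(\langle\theta_t,x\rangle)\langle\Delta(u),x\rangle^rx\big].$$
We bound the seminorm of each term at radius $\rho_t$. By (5), the first is at most $(1-\gamma/2)q$. The second is at most $\rho_0d^{1/4}/M=\gamma q/8$. By Lemmas 5.1 and B.2, the third is at most
$$\frac4M\sum_{r\ge2}(12\kappa\omega q)^r\le\frac{1152\,\kappa^2\omega^2q^2}M\le\frac{\gamma q}8.$$
Hence $|P|_{\rho_t}\le(1-\gamma/4)q$.

**Reduction step.** The degree of $P$ is at most $Ds$, and $\nu=\sqrt{Ds/n_0}\le\rho_0/(8T)$. So
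$$\rho_{t+1}+2\nu\le\rho_t\Big(1-\frac1{4T}\Big).$$
Conditionally on earlier batches, Lemma 5.2 gives
$$\mathbb E\big[\|G(\chi)\|+|G|_{\rho_{t+1}}\big]\le d^{1/4}e^{-s/(4T)}\le\frac\tau{100T}.$$
By Markov's inequality, the bracket is at most $\tau$ except with probability $1/(100T)$. On this event,
$$|Q^{t+1}|_{\rho_{t+1}}\le(1-\gamma/4)q+\tau\le q.$$

**Value at $\chi$.** We have $\theta_{t+1}=\theta_t-\nabla F_p(\theta_t)/M+G(\chi)$. The map $\theta\mapsto\theta-\nabla F(\theta)/M$ is $(1-\gamma)$-Lipschitz on the ball. Therefore
$$\|\theta_{t+1}-\theta^\circ\|\le(1-\gamma)\|\theta_t-\theta^\circ\|+\frac{\|\nabla F(\theta^\circ)\|+\zeta}M+\tau\le(1-\gamma)\|\theta_t-\theta^\circ\|+\frac{3\gamma\eta}4.$$
This completes the induction.

At $t=T$, (6) gives $\|\theta_T-\theta^\circ\|\le\eta$ and $|Q|_{\rho_*}\le q$. The series defining $|Q|_\rho$ has no constant term, so for $\rho\le\rho_*$,
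$$|Q|_\rho\le\frac\rho{\rho_*}\,q=\frac{16\rho d^{1/4}}m.\qquad∎$$

### D.2 Proof of Lemma 5.4

Put $\theta=Q(\chi)$, $\Delta=Q-\theta$ and
$$\beta=\frac{96\kappa d^{1/4}}m\sqrt{\frac sn}.$$
Let $f_1$ have bandwidth $\omega_1$, and let $p_1$ be its Taylor polynomial of degree $D_1\ge256\kappa^2\omega_1^2R^2$. Suppose that
$$\sqrt{D_1s/n}\le\rho_*,\qquad4\omega_1\beta\le1.\tag{7}$$
For $1\le r\le D_1$, Lemma 5.3 gives $|Q|_{\sqrt{rs/n}}\le\sqrt r\,\beta/(6\kappa)$. The polynomial
$$S^{[r]}(u)=\tfrac1{r!}\mathbb E\big[p_1^{(r)}(\langle\theta,x\rangle)\langle\Delta(u),x\rangle^r\big]$$
has degree at most $rs$ and vanishes at $\chi$. By (1) and Lemmas 5.1 and B.2,
$$\|U[S^{[r]}]\|_{L^2}\le4(2\omega_1)^{r-1}\beta^r.\tag{8}$$

**Part (a).** Take $f_1=f$ and $p_1=p$. Then (7) holds for $n\ge\Lambda\sqrt d$. With $v=u-\chi$,
$$S(u)-F_p(\theta)=-\langle v,\theta\rangle+\langle\nabla F_p(\theta),\Delta\rangle-\langle v,\Delta\rangle+\tfrac\lambda2\|\Delta\|^2+\sum_{r\ge2}S^{[r]}(u).$$
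We bound the $L^2$ norm of the U-statistic of each term.

- The first contributes at most $R/\sqrt n$.
- By A II and (5), $\|\nabla F_p(\theta)\|\le2M\eta$. So the second contributes at most $2M\eta\beta$.
- For maps vanishing at $\chi$, Appendix A gives $|\langle P,P'\rangle|_\rho\le|P|_\rho|P'|_\rho$. At $\rho=\sqrt{2s/n}$, both $v$ and $\Delta$ have seminorm at most $\beta$. So the next two terms contribute at most $(1+\lambda)\beta^2$.
- By (8), the sum contributes at most $16\omega\beta^2$.

Also $|F_p(\theta)-F(\theta^\circ)|\le\zeta+2M\eta^2$. The total error is at most
$$R/\sqrt n+(17\omega+\lambda)\beta^2+3M\eta,$$
and the middle term is at most $\Lambda\sqrt d/n$.

**Part (b).** By Lemma B.1, choose $f_1$ with $\omega_1=C/\epsilon$ and $|f_1-\Psi|\le\epsilon/3$. Take $D_1=\lceil256\kappa^2\omega_1^2R^2\rceil$, and output
$$U\big[u\mapsto\mathbb E\,p_1(\langle Q(u),x\rangle)\big].$$
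For $n=\Lambda\sqrt d/\epsilon^2$, condition (7) holds and $8\beta\le\epsilon/3$. Summing (8), the output is within $8\beta$ of $\mathbb E\,p_1(\langle\theta,x\rangle)$ in $L^2$. By Lemma B.2, this number is within $2\epsilon/3$ of $\mathbb E\Psi(\langle\theta,x\rangle)$. Replacing $\theta$ by $\theta^\circ$ costs at most $\eta$. ∎

## E Proofs of the Main Theorems

It suffices to obtain root mean square error $O(\epsilon)$ on the event of Lemma 5.3. Chebyshev's inequality and a rescaling of $\epsilon$ then give an $\epsilon$-estimate.

### E.1 Proof of Theorem 5.5

Let $R=3B$ and $b=8\kappa^2R$. For $\|\theta\|\le R$ and a unit vector $v$, Cauchy–Schwarz and Chebyshev's inequality give
$$\mathbb E\big[\langle v,x\rangle^2\,\mathbf 1\{|\langle\theta,x\rangle|>b\}\big]\le4\kappa^2R/b=1/2.$$
Since $\Phi''=\mathrm{sech}^2$ and $\mathbb E[xx^T]=I$, we get $2mI\preceq\nabla^2L\preceq I$ on this ball, where $m=\mathrm{sech}^2(b)/4$.

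We use the Fourier identity
$$\mathrm{sech}^2z=\int_0^\infty\frac{\xi\cos(\xi z)}{\sinh(\pi\xi/2)}\,d\xi.$$
Define
$$f(z)=\log2+\int_0^\omega\frac{1-\cos(\xi z)}{\xi\sinh(\pi\xi/2)}\,d\xi.$$
With $\omega=\infty$ this is $\Phi$. Hence $|(f-\Phi)^{(r)}|\le Ce^{-\omega}$ for $r=0,1,2$. Choose $\omega=C\log(e/(m\epsilon))$, so that these errors are at most $m\epsilon/4$. Then $|f'|\le2$, and the identity at $z=0$ gives $|f^{(r)}|\le\omega^{r-2}$ for $r\ge2$.

Thus A II holds with $\lambda=0$, $M=2$, $\eta=\epsilon$ and $\theta^\circ=\theta^*$. Moreover, $\Lambda\le\Gamma$ and $|F(\theta^*)-L(\theta^*)|\le\epsilon$. Part (a) follows from Lemmas 5.3 and 5.4(a). Part (b) follows from Lemma 5.4(b) with $\Psi(z)=(1-|\tanh z|)/2$. ∎

### E.2 Proof of Theorem 5.6

**Optimal risk.** Use Lemma B.1 to choose a convex $f$ with $|f-\Phi|\le\epsilon$ and $\omega=C/\epsilon$. The corresponding risk $L_f$ is convex and 2-Lipschitz. Put
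$$O=\min_{\|\theta\|\le B}L_f(\theta),\qquad V_\lambda=\inf_\theta\Big\{L_f(\theta)+\tfrac\lambda2\|\theta\|^2\Big\}.$$
Then $|O-\mathrm{OPT}_B|\le\epsilon$.

For every $\lambda\ge0$, we have $V_\lambda-\lambda B^2/2\le O$. Equality holds at the Lagrange multiplier, which lies in $[0,2/B]$. Since $V_\lambda$ is nondecreasing, the maximum of $V_\lambda-\lambda B^2/2$ over the grid
$$\lambda=i\epsilon/B^2,\qquad1\le i\le\lceil2B/\epsilon\rceil,$$
lies in $[O-\epsilon/2,O]$.

At each grid point, the penalized minimizer $\theta^\circ$ has norm at most $2/\lambda$. So A II holds with
$$m=\epsilon/B^2,\qquad M=2\omega+3,\qquad R=6B^2/\epsilon,\qquad\eta=\epsilon/M.$$
Lemmas 5.3 and 5.4(a) estimate $V_\lambda$ to within $O(\epsilon)$ from $R^2/\epsilon^2+\Lambda\sqrt d/\epsilon$ examples. Take the median of $C\log(eB/\epsilon)$ repetitions at each grid point, subtract $\lambda B^2/2$, and return the maximum. A union bound proves the claim.

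**Bayes error.** Now choose a convex $f$ with $|f-\Phi|\le\epsilon^2$, and set $\lambda=m=\epsilon^2/B^2$. Assumption A II holds with $R=6/\lambda$, $M=2\omega+1$, $\eta=\epsilon$ and the penalized minimizer $\theta^\circ$. Comparing $F(\theta^\circ)$ with $F(\theta^*)$ gives $L(\theta^\circ)-L(\theta^*)\le3\epsilon^2$.

Under the logistic model, this excess risk is the mean KL divergence between the conditional label distributions. By Pinsker's inequality,
$$\mathbb E\big|\tanh\langle\theta^\circ,x\rangle-\tanh\langle\theta^*,x\rangle\big|\le\sqrt6\,\epsilon.$$
Apply Lemma 5.4(b) with the same $\Psi$ as before. ∎

## F Proofs for Section 6

### F.1 Proof of Corollary 6.1

We use the following facts about Eldan's stochastic localization; see Klartag and Lehec (2024). An isotropic log-concave vector can be written as $X=\int_0^\infty A_t\,d\mathbf w_t$, where $\mathbf w$ is a Brownian motion and $A_t$ is continuous and adapted, with $0\preceq A_t\preceq I/t$. Moreover,
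$$\mathbb P\big(\exists t\le t_0:\|A_t\|_{op}\ge2\big)\le e^{-c/t_0}\qquad\text{for }t_0\le c/\log^2(ed).$$
Comparing $X$ with a Gaussian through such a representation is an idea of Eldan and Lehec (2014).

**Part (a).** Define $\tilde X$ by the same integral, stopped at the first time $t\le t_0$ with $\|A_t\|_{op}\ge2$, if there is one. Then $\tilde X$ is centered. In each unit direction, its quadratic variation is at most $4t_0+1/t_0$. So it satisfies A I with $\kappa=C/\sqrt{t_0}$.

By Itô's isometry, both $\tilde X$ and $X-\tilde X$ have second moment at most $I$. The difference vanishes unless stopping occurs, so Cauchy–Schwarz gives
$$\mathbb E|\langle\theta,X-\tilde X\rangle|\le\|\theta\|\,e^{-c/(2t_0)}.$$
Choose $1/t_0=C\log^2(edB/\epsilon)$. Replacing $X$ by $\tilde X$ then changes $\mathbb E\Phi(\langle\theta,x\rangle)$ by at most $\epsilon$ on the ball of radius $B$. These properties persist when a coordinate $1$ is appended.

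By the last remark in Appendix A, the first part of Section E.2 applies with the law of $\tilde X$ in the expectations and the original data. Rescaling $\epsilon$ proves the claim.

**Part (b).** Given $N$ unlabeled examples, symmetrization and contraction give
$$\mathbb E\sup_{\|\theta\|\le B}\Big|\frac1N\sum_{i=1}^N\Phi(\langle\theta,x_i\rangle)-\mathbb E\Phi(\langle\theta,x\rangle)\Big|\le4B\sqrt{d/N}.$$
For $N=CB^2d/\epsilon^2$, the supremum is at most $\epsilon$ with probability $0.99$. Choose any distribution that satisfies A I, has second moment at most $I$, and matches these empirical averages to within $2\epsilon$. On this event one exists, namely $\mu$ or the law of $\tilde X$. Using it in place of $\mu$ changes $\mathrm{OPT}_B$ by at most $3\epsilon$. ∎

### F.2 Proof of Theorem 6.2

Let $\bar x=(x,1)$ and $\Phi(z)=\max(1,|z|)$. The loss satisfies
$$\mathbf 1\{yz\le0\}\le\Phi(z)-yz\le\mathbf 1\{|z|\le1\}+2|z|\,\mathbf 1\{yz<0\}.\tag{9}$$
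Hence $\mathrm{OPT}_B\ge\mathrm{opt}$.

For the other direction we use a soft-margin argument, as in Frei et al. (2021). Recall that a one-dimensional isotropic log-concave density is at most $Ce^{-c|t|}$ at $t$. Let $w=(v,b)$ be a unit vector, and put $z_0=\langle w,\bar x\rangle$. Then $z_0$ has exponential tails.

Its density on $[-1/4,1/4]$ is also at most $C$. This is immediate if $\|v\|\ge1/2$. Otherwise $|b|\ge3/4$, and the density there is at most $C\|v\|^{-1}e^{-c/(2\|v\|)}\le C$, or zero if $v=0$.

If the halfspace defined by $w$ has error at most $\delta$ and $B\ge4$, then (9) gives
$$\mathrm{OPT}_B\le L(Bw)\le C/B+CB\,\delta\log(e/\delta).$$
Take $B=C/\epsilon$ with a large constant, and then $\delta=2c\epsilon^2/\log(e/\epsilon)$ with a small one. The right side is at most $\epsilon/4$. By Corollary 6.1, estimate $\mathrm{OPT}_B$ to within $\epsilon/4$, and accept if the estimate is at most $\epsilon/2$. ∎

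### F.3 Proof of Proposition 6.3

Under the null, let $y$ be uniform and independent of $x$. Under the alternative, draw $u$ uniformly from the sphere and let $\mathbb E[y\mid x]=g(\langle u,x\rangle)$, where $g$ is odd and $|g|\le1$. Let $\hat g_k$ be the orthonormal Hermite coefficients of $g$, and let $t=\langle u,u'\rangle$ for an independent copy $u'$. The chi-squared divergence for $n$ examples is
$$\mathbb E\Big(1+\sum_{k\ge1}\hat g_k^2t^k\Big)^n-1.$$
The even moments of $t$ are at most those of $N(0,1/d)$. So $\mathbb Ee^{c\,dt^2}\le(1-2c)^{-1/2}$ for $c<1/2$.

**Logistic labels.** Take $g(z)=\tanh(az)$ with $a\le1$. The divergence is at most $\mathbb Ee^{na^2|t|}-1$. Since $\sqrt d|t|\le1+dt^2$, this is small when $na^2\le c\sqrt d$. The two hypotheses differ by at least $ca$ in Bayes error and, by Pinsker's inequality, by at least $ca^2$ in optimal loss. Taking $a=C\epsilon$ and $a=C\sqrt\epsilon$ gives the two bounds involving $\sqrt d$.

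For the remaining term, compare $\theta^*=e_1$ with $\theta^*=(1-C\epsilon)e_1$. The KL divergence per example is $O(\epsilon^2)$. The optimal loss for $\theta^*=ae_1$ has derivative $-a\,\mathbb E[x_1^2\,\mathrm{sech}^2(ax_1)]$, which is bounded away from zero near $a=1$. So $c/\epsilon^2$ examples are needed.

**Arbitrary labels.** Let $g(z)=\mathrm{sign}(z)$ for $|z|\le\sqrt{2\log2}$, and $g(z)=-\mathrm{sign}(z)$ otherwise. Then $\hat g_1=0$. The divergence is at most $\mathbb Ee^{nt^2}-1$, which is small for $n\le cd$. Under the null, $\mathrm{opt}=1/2$. Under the alternative, $\mathrm{opt}\le\mathbb P(|x_1|>\sqrt{2\log2})<1/4$. ∎
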